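# The Value of Patience in Repeated Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal revenue in repeated posted-price auctions with one strategic buyer whose private valuation is fixed and whose discount rate $b$ is below the seller's rate $s$. Vanunts and Drutsa found numerically that the optimal algorithm then beats the constant Myerson price. We ask how large this gain can be and which property of the valuation distribution produces it.

First, for $b\ge 1/2$ and every distribution, the optimal revenue is determined within a factor of $8$ by a closed-form expression. This expression is an $L^m$ norm of the static revenue curve, with $m=\ln b/\ln(b/s)$. We find the best constants in this estimate as $b\to1$. Second, for $b<1/2$, the seller keeps at least the fraction $\frac{1-2b}{1-b}$ of the optimal revenue from a truthful buyer. This fraction is exact, and no positive fraction is guaranteed for $b\ge1/2$. Finally, the gain over the Myerson price is bounded over all distributions if and only if $s<1/2$, and its supremum is then $\frac{(1-2b)(1-s)}{(1-b)(1-2s)}$. For $s\ge 1/2$ we determine its order of growth.

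## 1 Introduction

An ad exchange often sells a stream of similar impressions to a single interested advertiser, so that each auction is a posted price which he accepts or rejects [1]. If his valuation does not change, the exchange wants to learn it from his answers, and he wants to hide it. The outcome depends on which of them is more willing to wait.

Vanunts and Drutsa [14] studied the Bayesian form of this problem. With equal discounts, repeating the Myerson price is optimal. With a more patient buyer, the seller improves on it by a factor that does not depend on the valuation distribution. With a less patient buyer, they reduced the $T$-round game to an optimization problem in $2^T-1$ variables. They solved it numerically for several bounded distributions and plotted the ratio of the optimal revenue to that of the constant pricing. We call this ratio *the gain*.

We ask how high such a plot can go, and what in the distribution sets its height. We answer for the infinite game with geometric discount rates $b<s$ of the buyer and the seller. Below, $H_D(v)=v\,\mathbb P[V>v]$ is the static revenue curve, $H^*$ is its maximum, and revenue is normalized so that the constant Myerson price earns $H^*$.

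First, let $b\ge1/2$. Put $\alpha=\ln s/\ln b$ and $m=1/(1-\alpha)$. We show that, for every distribution, the optimal revenue lies between $N_m(D)/8$ and $N_m(D)$, where
$$N_m(D)=\Big(m\int_0^\infty H_D(v)^m\,\frac{dv}{v}\Big)^{1/m}$$
(Theorem 1). The factor $1/8$ improves to more than $0.61$ as $b\to1$. The limit $m\to\infty$ gives Myerson's revenue $H^*$, and $m=1$ gives the full surplus $\mathbb E[V]$. So a patient seller profits from every order of magnitude of the price at which the revenue curve is high, and the two discounts determine how these contributions add up.

Second, we find exactly how much the seller can lose when the buyer's rate rises from $b$ to $b'\le s$ (Theorem 2). Put $\kappa(b)=(1-2b)/(1-b)$. If $b'<1/2$, the worst fraction of revenue that she keeps is $\kappa(b')/\kappa(b)$. If $b'\ge1/2$, it is zero.

Together these results determine the largest gain over distributions with $\mathbb E[V]\le\Lambda H^*$ (Theorem 3). The trivial bounds on it are $1$ and $\Lambda$.

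| Discount rates | Largest gain as $\Lambda\to\infty$ |
|---|---|
| $b<s<1/2$ | tends to $\kappa(b)/\kappa(s)$ |
| $b<s=1/2$ | $(1+o(1))\,\tfrac12\kappa(b)\log_2\Lambda$ |
| $b<1/2<s$ | $\Theta(\Lambda^{\log_2(2s)})$ |
| $1/2\le b<s$ | between $\tfrac18\Lambda^{1-\alpha}$ and $\Lambda^{1-\alpha}$ |

The main conclusion is that each party has its own threshold at $1/2$. The seller's threshold decides whether learning can be worth an unbounded factor. The buyer's threshold decides whether his strategic behavior can cost her an unbounded factor.

## 2 Preliminaries, problem statement and related work

### 2.1 Setup of the auctions

We use the model of [14]. The buyer's valuation $v$ is drawn once, as $V\sim D$. The distribution $D$ on $[0,\infty)$ is continuous, has a finite mean, and is known to the seller. In round $t=1,2,\dots$ the seller posts a price $p_t$, and the buyer accepts it ($a_t=1$) or rejects it ($a_t=0$).

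A *pricing algorithm* assigns a price in $[0,\infty)$ to each *node*, that is, to each finite string of past decisions. It is announced before the game. A *strategy* is a sequence $\mathbf a\in\{0,1\}^{\mathbb N}$. For rates $0<b\le s<1$, put
$$\beta_t=(1-b)b^{t-1},\qquad \sigma_t=(1-s)s^{t-1}.$$
The buyer's surplus is $\sum_t\beta_ta_t(v-p_t)$ and the seller's revenue is $\sum_t\sigma_ta_tp_t$. These are the utilities of [14], rescaled so that each weight sequence sums to one.

The buyer plays a surplus-maximizing strategy, which exists by [14, App. A.1]. He may break ties by any measurable rule.

### 2.2 Notation and auxiliary definitions

The rate $s$ is fixed and omitted from the notation. We write $\mathrm{OPT}_b(D)$ for the supremum of the expected revenue over all algorithms. We write $\mathrm{OPT}_0(D)$ for the same supremum against a *truthful* buyer, who accepts exactly when $p_t\le v$.

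Let $G(v)=\mathbb P[V>v]$, $H_D(v)=vG(v)$ and $H^*=\max_v H_D(v)$. By [14, Theorem 1],
$$\mathrm{OPT}_s(D)=H^*. \tag{1}$$

For $0<b<s$, define $\alpha\in(0,1)$ by $s=b^\alpha$, and put $m=1/(1-\alpha)>1$. Then
$$N_m(D)^m=\int_0^\infty G(v)^m\,d(v^m)\le m\,(H^*)^{m-1}\,\mathbb E[V]<\infty .$$
The functional $N_m$ is the Lorentz $L^{1,m}$ quasi-norm of $V$ [11]. For integer $m$, it is the $L^m$ norm of the minimum of $m$ independent draws from $D$.

We will often use the Pareto distribution $\mathrm{Par}_\varepsilon$, given by $G(v)=\min\{1,v^{-1-\varepsilon}\}$. It is regular in Myerson's sense, and direct integration gives
$$H^*=1,\qquad \mathbb E[V]=N_m^m=1+1/\varepsilon . \tag{2}$$

### 2.3 Problem statement

We seek an estimate of $\mathrm{OPT}_b(D)$ that holds for every $D$, and the worst-case ratios between the values $\mathrm{OPT}_b(D)$ for different $b$. By (1), these ratios include the gain $\mathrm{OPT}_b(D)/H^*$. For $b\ge s$ the gain equals $(1-s)/(1-b)$ for every $D$ [14, Prop. 2], so only $b<s$ is of interest.

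### 2.4 Related work

On the learning side, Kleinberg and Leighton [9] treated a truthful buyer, and Amin et al. [1] introduced the discounting strategic one. Later works [12, 6, 8] improved the regret bounds, and Zuo [15] obtained the optimal order of regret for menus. These bounds are additive. They concern valuations in $[0,1]$ and a seller who does not discount. In contrast, we estimate the Bayesian optimum multiplicatively, for unbounded valuations and a discounting seller.

On the economic side, the sale of a single good to a less patient buyer was studied by Landsberger and Meilijson [10], Correa et al. [4] and Deng et al. [5]. The last of these works also proves revenue gaps between classes of mechanisms, in terms of the support size. Beccuti and Möller [3] considered a more patient seller with short-term commitment.

The closest work is [14]. We know of no nontrivial distribution-free bound on the gain computed there.

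Several of our tools are borrowed. Lemma 1 rests on Myerson's payment identity [13] and on deferring payments as far as incentives allow. Such deferral appears in the completely active algorithms of [14, Prop. 3] and in the price equalization of [15]. To remove ties, we adapt a price perturbation usually attributed to Nisan (see [2]). The lazy strategies of Section 4 are the lazy expansions in a non-integer base [7].

## 3 Pricing algorithms as assignments of strategies

We begin by eliminating prices from the problem. For a strategy $\mathbf a$, let $x_t=\sum_{i\le t}\beta_ia_i$ be the *quantity* bought in the first $t$ rounds. Let $q_{\mathbf a}=x_\infty$ be the total quantity and $r_t=q_{\mathbf a}-x_t$ the remainder, so that $0\le r_t\le b^t$.

Put $c_0=0$ and $c_t=\sigma_t/\beta_t$ for $t\ge1$. This sequence is non-decreasing because $b\le s$. For $z\ge0$, define
$$\Psi_{\mathbf a}(z)=\sum_{t\ge0}(c_{t+1}-c_t)\min\{z,r_t\}=\sum_{t\ge1}c_t\big(\min\{z,r_{t-1}\}-\min\{z,r_t\}\big). \tag{3}$$
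The two sums agree by Tonelli's theorem, since $r_t\to0$. The second shows that $\Psi_{\mathbf a}(z)$ is the seller's weight of the last $z$ units bought.

**Definition 1.** An *assignment* is a Borel map $v\mapsto\mathbf a(v)$ for which $Q(v)=q_{\mathbf a(v)}$ is non-decreasing. Its *value* is
$$\mathbb E\int_0^V\Psi_{\mathbf a(V)}\big(Q(V)-Q(w)\big)\,dw .$$

**Lemma 1.** *For $0<b\le s$ and any tie-breaking rule, $\mathrm{OPT}_b(D)$ is the supremum of the values of all assignments.*

*Proof.* Fix an algorithm. Let $\mathbf a(v)$ be the strategy chosen at valuation $v$ and $S(v)$ its surplus. The function $S$ is convex and 1-Lipschitz, $S(0)=0$, and $Q(v)$ is a subgradient of $S$ at $v$. Hence $Q$ is non-decreasing and $S(v)=\int_0^vQ$.

Fix $v$, and let $y_t=\sum_{i\le t}\beta_ia_ip_i$ along $\mathbf a(v)$. Then
$$y_\infty=vQ(v)-S(v)=\int_0^v(Q(v)-Q(w))\,dw .$$
A buyer with valuation $u$ can follow $\mathbf a(v)$ for $t$ rounds and then reject forever, so $y_t\ge ux_t-S(u)$. Maximizing over $u\in[0,v]$ gives
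$$y_t\ge\int_0^v(x_t-Q(w))_+\,dw. \tag{4}$$
Therefore $y_\infty-y_t\le\int_0^v\min\{Q(v)-Q(w),r_t\}\,dw$, and the revenue from $v$ is
$$\sum_{t\ge1}c_t(y_t-y_{t-1})=\sum_{t\ge0}(c_{t+1}-c_t)(y_\infty-y_t)\le\int_0^v\Psi_{\mathbf a(v)}(Q(v)-Q(w))\,dw. \tag{5}$$

Conversely, fix an assignment and $M>0$. Let $P(x)=\int_0^M(x-Q(w))_+\,dw$. In round $t$, post the price
$$p_t=\frac{P(x_{t-1}+\beta_t)-P(x_{t-1})}{\beta_t}\in[0,M]. \tag{6}$$
Along every strategy we then have $y_t=P(x_t)$, and the surplus is $vq_{\mathbf a}-P(q_{\mathbf a})$. For $v\le M$, the number $v$ is a subgradient of the convex function $P$ at $Q(v)$, so $\mathbf a(v)$ is an optimal strategy. Along it, (4) and (5) are equalities.

It remains to remove ties. Fix $T$ and $0<\varepsilon<1/c_T$, and multiply the prices of each round $t\le T$ by $1-\varepsilon c_t$. This raises the surplus of any strategy $\mathbf a$ by $\varepsilon R_T(\mathbf a)$, where $R_T(\mathbf a)=\sum_{t\le T}\sigma_ta_tp_t$ is computed at the old prices.

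Let $\mathbf a'$ be optimal for $v\le M$ at the new prices. Since $\mathbf a(v)$ was optimal at the old ones, $R_T(\mathbf a')\ge R_T(\mathbf a(v))$. The new revenue is thus at least $(1-\varepsilon c_T)R_T(\mathbf a(v))$. Take expectations and let $\varepsilon\to0$, then $T\to\infty$, then $M\to\infty$. ∎

## 4 Buyer's rate at least one half

In this section $0<b<s$. The upper bounds hold for all such rates, while the lower bounds need $b\ge1/2$.

### 4.1 Reduction to a power functional

For non-decreasing $Q:[0,\infty)\to[0,1]$, put
$$I(Q)=\mathbb E\int_0^V\big(Q(V)-Q(w)\big)^\alpha\,dw,\qquad I^*=\sup_Q I(Q).$$
Let $\phi$ denote $\Psi_{\mathbf a}$ for the strategy that always accepts. That is, $\phi(z)=\sum_{t\ge0}(c_{t+1}-c_t)\min\{z,b^t\}$.

**Lemma 2.** *For $z\in[0,1]$ and any $\mathbf a$, we have $\Psi_{\mathbf a}(z)\le\phi(z)$ and $b^{1/4}z^\alpha\le\phi(z)\le z^\alpha$.*

*Proof.* The first inequality follows from $r_t\le b^t$. By (3), $\phi(b^t)=\sum_{i>t}\sigma_i=(b^t)^\alpha$, and $\phi$ is linear between consecutive points $b^t$. Concavity of $z^\alpha$ then gives $\phi(z)\le z^\alpha$.

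For the lower bound, write $z=ub^t$ with $u\in[b,1]$. Since $\phi$ is concave, non-decreasing and zero at the origin,
$$\phi(z)\ge s^t\max\{u,b^\alpha\}\ge s^tu^\alpha b^{\alpha(1-\alpha)}\ge b^{1/4}z^\alpha. \qquad∎$$

**Proposition 1.** *We have $\mathrm{OPT}_b(D)\le I^*$. If $b\ge1/2$, then also $\mathrm{OPT}_b(D)\ge\eta(b)I^*$, where*
$$\eta(b)=b^{1/4}\max\{1/4,\;2-1/b\}.$$

*Proof.* The upper bound follows from Lemmas 1 and 2.

Let $b\ge1/2$, so that $\beta_t\le b^t$. For $q\in[0,1]$, define the *lazy strategy* $\boldsymbol\ell(q)$ as follows. Start from $r_0=q$, accept in round $t$ exactly when $r_{t-1}>b^t$, and put $r_t=r_{t-1}-\beta_ta_t$. By induction $0\le r_t\le b^t$, so the total quantity is $q$. We give two estimates for a non-decreasing $Q$.

First, let $\zeta=2-1/b$. An acceptance in round $t$ leaves $r_t>b^t-\beta_t=\zeta b^t$, and a rejection does not change the remainder. Hence $r_t\ge\min\{q,\zeta b^t\}$ for all $t$. For $z\le q$ this gives $\min\{z,r_t\}\ge\zeta\min\{z,b^t\}$, and so $\Psi_{\boldsymbol\ell(q)}(z)\ge\zeta\phi(z)$. The assignment $\boldsymbol\ell(Q(\cdot))$ therefore has value at least $\zeta b^{1/4}I(Q)$.

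Second, let $q$ be uniform on $(0,1]$. Given the first $t$ decisions, $r_t$ is uniform on an interval $(\lambda,b^t]$ with $\lambda\ge0$. This holds by induction. A rejection in round $t$ keeps the part of the previous interval below $b^t$. An acceptance keeps the part above $b^t$ and moves its right end from $b^{t-1}$ to $b^t$.

Thus $\mathbb E[r_t]\ge b^t/2$. Since $\min\{z,r_t\}\ge(r_t/b^t)\min\{z,b^t\}$, we obtain
$$\int_0^1\Psi_{\boldsymbol\ell(q)}(z)\,dq\ge\phi(z)/2. \tag{7}$$

Now take $\xi$ uniform on $[-1,1]$ and put $Q_\xi=\min\{1,(Q+\xi)_+\}$. Fix $w<v$ and let $z=Q(v)-Q(w)$. With probability $1/2$, the number $q=Q(v)+\xi$ lies in $(0,1]$, and it is then uniform there. On this event $Q_\xi(v)-Q_\xi(w)=\min\{z,q\}$. Moreover, $\Psi_{\boldsymbol\ell(q)}(\min\{z,q\})=\Psi_{\boldsymbol\ell(q)}(z)$, because $r_t\le q$.

By (7), the value of the assignment $\boldsymbol\ell(Q_\xi(\cdot))$, averaged over $\xi$, is at least $\frac14b^{1/4}I(Q)$. Lemma 1 completes the proof. ∎

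### 4.2 Closed-form estimate of the optimal revenue

The next two lemmas bound $I^*$ from both sides by the same norm.

**Lemma 3.** *$I^*\le N_m(D)$.*

*Proof.* We first prove a discrete inequality. Let $0=v_0<v_1<\dots<v_n$ and $0=q_0\le q_1\le\dots\le q_n$. Let $\pi_j\ge0$ and $G_j=\pi_j+\dots+\pi_n$. We claim that
$$\Sigma:=\sum_{j=1}^n\pi_j\sum_{i=1}^j(v_i-v_{i-1})(q_j-q_{i-1})^\alpha\le\alpha q_n+(1-\alpha)\sum_{j=1}^nG_j^m(v_j^m-v_{j-1}^m). \tag{8}$$
For $n=1$ this is Young's inequality $yz^\alpha\le\alpha z+(1-\alpha)y^m$.

For $n>1$, put $\delta=q_n-q_{n-1}$ and $\lambda=(v_{n-1}/v_n)^m$. Note that $v_{n-1}\lambda^\alpha=v_n\lambda$. Move the mass $\pi_n$ to the point $v_{n-1}$, and replace $q_{n-1}$ by $q_{n-1}+\lambda\delta$. Let $\Sigma'$ be the sum for this instance with $n-1$ points. The numbers $G_1,\dots,G_{n-1}$ are unchanged, and so are the terms with $j\le n-2$. The contribution of the old mass $\pi_{n-1}$ does not decrease.

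For the mass $\pi_n$, concavity gives $(A+\delta)^\alpha-(A+\lambda\delta)^\alpha\le(1-\lambda^\alpha)\delta^\alpha$ for all $A\ge0$. Hence
$$\begin{aligned}\Sigma-\Sigma'&\le\pi_n\big[v_{n-1}(1-\lambda^\alpha)+v_n-v_{n-1}\big]\delta^\alpha=(1-\lambda)G_nv_n\delta^\alpha\\&\le\alpha(1-\lambda)\delta+(1-\alpha)G_n^m(v_n^m-v_{n-1}^m),\end{aligned}$$
where the last step is Young's inequality again. Adding the induction hypothesis for $\Sigma'$ proves (8).

Now fix $Q$. Since $D$ is continuous, we may take $Q$ left-continuous. Then $\rho(v)=\int_0^v(Q(v)-Q(w))^\alpha dw$ is non-decreasing and left-continuous, and $I(Q)=\mathbb E[\rho(V)]$.

Let $V'\le V$ take finitely many values, with positive atoms $v_j$ of masses $\pi_j$. Write $N=N_m(D)$ and apply (8) with $q_j=N^mQ(v_j)$ for $j\ge1$. Monotonicity of $Q$ gives $N^{m\alpha}\,\mathbb E[\rho(V')]\le\Sigma$. The right side of (8) is at most $N^m$. Thus $\mathbb E[\rho(V')]\le N^{m(1-\alpha)}=N$. Letting $V'$ increase to $V$ gives $I(Q)\le N$. ∎

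**Lemma 4.** *Let $C_\alpha=\Gamma(1+\alpha)\,m^{-1/m}$, where $\Gamma$ is Euler's function.*

1. *The function $Q^\circ(v)=mN_m(D)^{-m}\int_0^vH_D(u)^m\,du/u$ satisfies $I(Q^\circ)\ge C_\alpha N_m(D)$.*
2. *For $D=\mathrm{Par}_\varepsilon$, we have $I^*\le(1+\varepsilon)\,C_\alpha N_m(D)$.*

The proof is a computation in logarithmic coordinates and is given in Appendix A.1.

**Theorem 1.** *Let $1/2\le b<s<1$. For every distribution $D$,*
$$\tfrac18N_m(D)\le\eta(b)\,C_\alpha\,N_m(D)\le\mathrm{OPT}_b(D)\le N_m(D).$$
*Moreover,*
$$\sup_D\frac{\mathrm{OPT}_b(D)}{N_m(D)}=1,\qquad\inf_D\frac{\mathrm{OPT}_b(D)}{N_m(D)}\le C_\alpha .$$

*Proof.* Combine Proposition 1 with Lemmas 3 and 4. For the numerical constant, use $\Gamma(1+\alpha)>0.885$, $m^{-1/m}\ge e^{-1/e}>0.692$ and $\eta(b)\ge2^{-9/4}>0.21$.

If $D$ is uniform on $[1,1+\varepsilon]$, the constant price $1$ earns $1$ and $N_m(D)\le1+\varepsilon$. This gives the supremum. The bound on the infimum follows from Lemma 4(2) as $\varepsilon\to0$. ∎

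Since $\eta(b)\to1$ as $b\to1$, both constants $1$ and $C_\alpha>0.61$ are best possible in this limit.

**Remark 1.** The lower bound is constructive. Spread one unit of quantity over the logarithm of the valuation, with density proportional to $H_D^m$, and post the prices (6) for the resulting function $Q^\circ$. After the truncation and perturbation of Lemma 1, this algorithm earns at least $b^{1/4}(2-1/b)\,C_\alpha N_m(D)$, up to an arbitrarily small loss.

## 5 Buyer's rate below one half

For $b<1/2$, a single good outweighs all later goods together, since $\beta_t-b^t=\kappa(b)\beta_t>0$. Quantities are then ordered as strategies are ordered lexicographically, whatever the value of $b$. This lets us compare different rates on one class of assignments.

### 5.1 Two monotonicity properties

**Definition 2.** A map $v\mapsto\mathbf a(v)$ is *ordered* if it is non-decreasing in the lexicographic order $\preceq$. Let $\mathbf a'\prec\mathbf a$ first differ in round $\tau$. For $b\in[0,1/2]$, put
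$$\psi_b(\mathbf a,\mathbf a')=\sigma_\tau\Big(1-\sum_{j\ge1}a'_{\tau+j}b^j\Big)+\sum_{t>\tau}\sigma_ta_t, \tag{9}$$
and put $\psi_b(\mathbf a,\mathbf a)=0$. Let $W_b$ be the supremum of $\mathbb E\int_0^V\psi_b(\mathbf a(V),\mathbf a(w))\,dw$ over ordered maps.

**Lemma 5.** *If $0\le b<1/2$ and $b\le s$, then $\mathrm{OPT}_b(D)=W_b$. If $s\ge1/2$, then $\mathrm{OPT}_{1/2}(D)\ge W_{1/2}$.*

*Proof.* Let $0<b\le1/2$ and $\mathbf a'\prec\mathbf a$. With the remainders $r_t$ taken along $\mathbf a$,
$$q_{\mathbf a}-q_{\mathbf a'}=r_\tau+\beta_\tau\Big(1-\sum_{j\ge1}a'_{\tau+j}b^j\Big)\in[r_\tau,r_{\tau-1}].$$
The second sum in (3) now gives $\Psi_{\mathbf a}(q_{\mathbf a}-q_{\mathbf a'})=\psi_b(\mathbf a,\mathbf a')$.

The display also shows that every ordered map is an assignment. For $b<1/2$ the difference $q_{\mathbf a}-q_{\mathbf a'}$ is strictly positive, so every assignment is ordered. Apply Lemma 1. The case $b=0$ is checked in Appendix A.2. ∎

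**Proposition 2.** *Let $0\le b\le b'\le s$ and $b'<1/2$. For every $D$,*
$$\frac{\kappa(b')}{\kappa(b)}\,\mathrm{OPT}_b(D)\le\mathrm{OPT}_{b'}(D)\le\mathrm{OPT}_b(D). \tag{10}$$
*If $b<1/2\le s$, then*
$$\kappa(b)\,\mathrm{OPT}_0(D)\le\mathrm{OPT}_b(D)\le\kappa(b)\,\mathrm{OPT}_0(D)+\mathrm{OPT}_{1/2}(D). \tag{11}$$

*Proof.* By (9), $\psi_b$ is non-increasing in $b$. Since $\kappa(b)=1-\sum_{j\ge1}b^j$, we can also write
$$\psi_b(\mathbf a,\mathbf a')=\kappa(b)\,\sigma_\tau+\Big[\sigma_\tau\sum_{j\ge1}(1-a'_{\tau+j})b^j+\sum_{t>\tau}\sigma_ta_t\Big].$$
The bracket is non-negative and non-decreasing in $b$, while $\kappa$ is positive and decreasing on $[0,1/2)$. Hence $\psi_b/\kappa(b)$ is non-decreasing there. Lemma 5 gives (10) and, since $\kappa(0)=1$, the left side of (11).

At $b=1/2$ the bracket equals $\psi_{1/2}$, and always $\sigma_\tau\le\psi_0$. So $\psi_b\le\kappa(b)\psi_0+\psi_{1/2}$, which gives the right side of (11). ∎

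### 5.2 The exact cost of a more patient buyer

We now show that the left constant in (10) cannot be improved. For $s<1/2$, Pareto distributions suffice. For $s\ge1/2$, we build a distribution on which all rounds of a binary search contribute equally.

**Lemma 6.** *Let $T\ge1$ be an integer.*

1. *For $K>1$,*
$$\mathrm{OPT}_0(\mathrm{Par}_\varepsilon)\ge(1-1/K)\,K^{-\varepsilon2^T}\sum_{t\le T}2^{t-1}\sigma_t .$$
2. *If $s\ge1/2$, there is a distribution $D_T$ with $\mathrm{OPT}_0(D_T)\ge(1-s)T$ and $H^*\le4$. It satisfies $N_m(D_T)\le5T^{1/m}$ for the exponent $m$ of every $b\in[1/2,s)$.*

*Proof.* Let $n=2^T-1$ and $0<v_1<\dots<v_n<v_{n+1}=\infty$. Place $v_1,\dots,v_n$ as prices on the nodes of the first $T$ rounds, so that they form a binary search tree. Let $t_j$ be the round of $v_j$. A truthful buyer with valuation in $[v_j,v_{j+1})$ reaches the price $v_j$ and accepts it. Hence
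$$\mathrm{OPT}_0(D)\ge\sum_j\sigma_{t_j}\,v_j\,\mathbb P[v_j\le V<v_{j+1}]. \tag{12}$$

For claim 1, take $v_j=K^{j-1}$. Then $v_j\,\mathbb P[v_j\le V<v_{j+1}]\ge(1-1/K)K^{-\varepsilon2^T}$, and round $t$ has $2^{t-1}$ nodes.

For claim 2, take
$$v_j=2^{(T+1)j},\qquad h_j=(2s)^{1-t_j}\in(2^{-T},1],\qquad\pi_j=h_j/v_j.$$
Then $\pi_1\le1/4$ and $\pi_{j+1}\le\pi_j/2$. Let $D_T$ spread the mass $\pi_j$ uniformly on $[v_j,2v_j]$, and the remaining mass uniformly on $[0,1]$. By (12),
$$\mathrm{OPT}_0(D_T)\ge\sum_{t\le T}2^{t-1}\sigma_t(2s)^{1-t}=(1-s)T .$$

We have $G\le2\pi_1$ on $(1,2v_1]$, and $G\le2\pi_j$ on $(2v_{j-1},2v_j]$ for $j\ge2$. Therefore $H^*\le4$ and $N_m^m\le1+4^m\sum_jh_j^m$. If $b\ge1/2$, then $\alpha\ge\log_2(1/s)$, which means $(2s)^m\ge2$. So $\sum_jh_j^m=\sum_{t\le T}2^{t-1}(2s)^{m(1-t)}\le T$. ∎

**Theorem 2.** *Let $0\le b<b'\le s$. Then*
$$\inf_D\frac{\mathrm{OPT}_{b'}(D)}{\mathrm{OPT}_b(D)}=\begin{cases}\kappa(b')/\kappa(b)&\text{if }b'<1/2,\\[2pt]0&\text{if }b'\ge1/2.\end{cases}$$

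*Proof.* By (10), it suffices to find distributions that approach these values.

Let $s<1/2$. In Lemma 6(1), let $\varepsilon\to0$ and then $K,T\to\infty$. This gives
$$\liminf_{\varepsilon\to0}\mathrm{OPT}_0(\mathrm{Par}_\varepsilon)\ge\sum_{t\ge1}2^{t-1}\sigma_t=1/\kappa(s).$$
By (10), (1) and (2), every $u\in[0,s]$ satisfies $\mathrm{OPT}_0\le\mathrm{OPT}_u/\kappa(u)\le1/\kappa(s)$ on $\mathrm{Par}_\varepsilon$. Consequently
$$\lim_{\varepsilon\to0}\mathrm{OPT}_u(\mathrm{Par}_\varepsilon)=\kappa(u)/\kappa(s). \tag{13}$$
Take $u=b$ and $u=b'$.

Let $s\ge1/2$ and $b<1/2$. By Lemma 6(2), Theorem 1 and (1), we have $\mathrm{OPT}_u(D_T)=o(T)$ for every $u\in[1/2,s]$, while $\mathrm{OPT}_0(D_T)\ge(1-s)T$. So the ratio $\mathrm{OPT}_u(D_T)/\mathrm{OPT}_0(D_T)$ tends to $0$ for $u\in[1/2,s]$. By (11), it tends to $\kappa(u)$ for $u<1/2$. Again take $u=b$ and $u=b'$.

Finally, let $b\ge1/2$ and $\Lambda=1+1/\varepsilon$. By Theorem 1, (1) and (2),
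$$\mathrm{OPT}_b(\mathrm{Par}_\varepsilon)\ge\tfrac18\Lambda^{1-\alpha},\qquad\mathrm{OPT}_{b'}(\mathrm{Par}_\varepsilon)\le\Lambda^{1-\alpha'},$$
where $\alpha'=\ln s/\ln b'>\alpha$. Let $\varepsilon\to0$. ∎

Taking $b=0$ shows what strategic behavior costs. Against a strategic buyer with rate $b'<1/2$, the seller always keeps the fraction $\kappa(b')$ of the truthful optimum, and she cannot be guaranteed more. This fraction does not depend on her own rate $s\ge b'$.

## 6 Largest gain over the constant pricing

For $\Lambda>1$, let $g(\Lambda)$ be the supremum of $\mathrm{OPT}_b(D)/H^*$ over distributions with $\mathbb E[V]\le\Lambda H^*$. For example, a distribution supported on $[1,L]$ meets this condition with $\Lambda=1+\ln L$.

**Theorem 3.** *Let $0<b<s<1$.*

1. *If $s<1/2$, then $g(\Lambda)\le\dfrac{(1-2b)(1-s)}{(1-b)(1-2s)}$, and $g(\Lambda)$ tends to this value as $\Lambda\to\infty$.*
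2. *If $s=1/2$, then $g(\Lambda)=(1+o(1))\,\frac12\kappa(b)\log_2\Lambda$.*
3. *If $b<1/2<s$, then $g(\Lambda)=\Theta(\Lambda^{\log_2(2s)})$, with constants depending on $b$ and $s$.*
4. *If $b\ge1/2$, then $\frac18\Lambda^{1-\alpha}\le g(\Lambda)\le\Lambda^{1-\alpha}$.*

*All the lower bounds already hold for Pareto distributions.*

*Proof.* For the lower bounds we use $\mathrm{Par}_\varepsilon$ with $\varepsilon=1/(\Lambda-1)$, which is admissible by (2).

Claim 1 follows from (10) with $b'=s$, together with (1) and (13).

For claims 2 and 3, consider a truthful buyer first. Round $t$ has $2^{t-1}$ nodes, and the expected payment at each is at most $H^*$. The expected payment in any round is also at most $\mathbb E[V]$. With $T=\lceil\log_2\Lambda\rceil$, we get
$$\frac{\mathrm{OPT}_0(D)}{H^*}\le\sum_{t\le T}2^{t-1}\sigma_t+s^T\Lambda. \tag{14}$$

If $s=1/2$, the right side of (14) is at most $T/2+1$. By (11) and (1), $g(\Lambda)\le\kappa(b)(T/2+1)+1$. For the converse, apply Lemma 6(1) with depth $\lfloor\log_2\Lambda-\sqrt{\log_2\Lambda}\rfloor$ and an arbitrarily large fixed $K$. Then use the left side of (11).

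If $s>1/2$, the right side of (14) is $O((2s)^T)=O(\Lambda^{\log_2(2s)})$, and $\mathrm{OPT}_b\le\mathrm{OPT}_0$ by (10). For the converse, apply Lemma 6(1) with $K=2$ and depth $\lfloor\log_2\Lambda\rfloor$. Then use the left side of (11).

The lower bound in claim 4 follows from Theorem 1 and (2). For the upper bound, take $Q$ right-continuous. Then
$$\mathbb E\int_0^V(Q(V)-Q(w))\,dw=\int H_D\,dQ\le H^*.$$
Hölder's inequality gives $I(Q)\le\mathbb E[V]^{1-\alpha}(H^*)^\alpha$, and Proposition 1 applies. ∎

So when $s\ge1/2$, an arbitrarily small advantage in patience makes the constant pricing arbitrarily far from optimal, even for regular distributions.

**Remark 2.** The condition $b\ge1/2$ in Theorem 1 cannot be dropped, even if the exponent is changed. Let $b<1/2<s$, and suppose that $\mathrm{OPT}_b$ is within constant factors of some $N_m$ for all $D$. The Pareto estimates above force $1/m=\log_2(2s)$, which is the exponent of the rate $1/2$. But then $\mathrm{OPT}_b(D_T)\ge\kappa(b)(1-s)T$, while $N_m(D_T)\le5T^{1/m}$. This is a contradiction for large $T$.

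## 7 Conclusions

We determined how much a seller can gain from being more patient than the buyer. For $b\ge1/2$, the optimal revenue is an $L^m$ norm of the static revenue curve up to a universal factor. For $b<1/2$, it is within the exact factor $(1-2b)/(1-b)$ of the truthful optimum. The constant Myerson price is a constant-factor approximation for all distributions exactly when $s<1/2$.

Our results cover geometric discounts and deterministic algorithms. For $b<1/2<s$, we found the worst-case gain and a reduction to the truthful buyer, but no closed-form estimate for each distribution. We also do not know whether the monotonicity $\mathrm{OPT}_{b'}\le\mathrm{OPT}_b$ in (10) extends to rates between $1/2$ and $s$.

## A Deferred proofs

### A.1 Proof of Lemma 4 (from Section 4.2)

*Claim 1.* Put $Y=\ln V$ and $h(x)=H_D(e^x)=e^x\,\mathbb P[Y>x]$. Then $\|h\|_m^m=N_m(D)^m/m$ and $Q^\circ(e^y)=\|h\|_m^{-m}\int_{-\infty}^yh^m$.

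Since $m\alpha=m-1$, Jensen's inequality gives, for $x<y$,
$$\Big(\int_x^yh^m\Big)^\alpha\ge(y-x)^{\alpha-1}\int_x^yh(z)^{m-1}\,dz .$$
Substitute $w=e^x$ in $I(Q^\circ)$ and change the order of integration. This yields
$$\|h\|_m^{m-1}\,I(Q^\circ)\ge\int_{\mathbb R}h(z)^{m-1}\,e^z\,\mathbb E\big[k(Y-z)\,\mathbb I_{\{Y>z\}}\big]\,dz, \tag{15}$$
where
$$k(u)=\int_0^\infty(u+\xi)^{\alpha-1}e^{-\xi}\,d\xi .$$

The function $k$ is continuous and decreasing on $[0,\infty)$, smooth on $(0,\infty)$, and $k(0)=\Gamma(\alpha)<\infty$. Writing $k(y)=k(0)-\int_0^y|k'|$, we get
$$e^z\,\mathbb E\big[k(Y-z)\,\mathbb I_{\{Y>z\}}\big]=k(0)h(z)-\int_0^\infty|k'(u)|\,e^{-u}h(z+u)\,du .$$
By Hölder's inequality, $\int h(z)^{m-1}h(z+u)\,dz\le\|h\|_m^m$ for every $u$. So the right side of (15) is at least $\|h\|_m^m$ times
$$k(0)-\int_0^\infty|k'(u)|e^{-u}\,du=\int_0^\infty k(u)e^{-u}\,du=\int_0^\infty\!\!\int_0^\infty(u+\xi)^{\alpha-1}e^{-u-\xi}\,du\,d\xi=\Gamma(1+\alpha).$$
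Thus $I(Q^\circ)\ge\Gamma(1+\alpha)\|h\|_m=C_\alpha N_m(D)$.

*Claim 2.* Fix $Q$ and put $\Delta_u(y)=Q(e^y)-Q(e^{y-u})$. Since $Q$ is non-decreasing with values in $[0,1]$, we have $\int_{\mathbb R}\Delta_u(y)\,dy\le u$. Substitute $v=e^y$ and $w=e^{y-u}$, and apply Hölder's inequality with exponents $m$ and $1/\alpha$:
$$\begin{aligned}I(Q)&=(1+\varepsilon)\int_0^\infty e^{-u}\int_0^\infty e^{-\varepsilon y}\Delta_u(y)^\alpha\,dy\,du\\&\le(1+\varepsilon)(m\varepsilon)^{-1/m}\int_0^\infty e^{-u}u^\alpha\,du=(1+\varepsilon)\,C_\alpha\,\varepsilon^{-1/m}.\end{aligned}$$
By (2), $\varepsilon^{-1/m}\le N_m(\mathrm{Par}_\varepsilon)$. ∎

### A.2 The truthful buyer in Lemma 5 (from Section 5.1)

Fix an ordered map. The valuations whose first $t$ decisions coincide with those of $v$ form an interval. Let $\theta_t(v)$ be its left end. By (9), $\psi_0(\mathbf a,\mathbf a')=\sum_{t\ge\tau}\sigma_ta_t$. Up to a null set, the valuations $w<v$ that separate from $v$ by round $t$ are those below $\theta_t(v)$. Hence
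$$\int_0^v\psi_0(\mathbf a(v),\mathbf a(w))\,dw=\sum_t\sigma_t\,a_t(v)\,\theta_t(v). \tag{16}$$

Under any algorithm, the truthful strategies form an ordered map, because at the first disagreement the higher valuation accepts. A price accepted by $v$ in round $t$ is also accepted by every valuation with the same first $t$ decisions, so it is at most $\theta_t(v)$. By (16), $\mathrm{OPT}_0(D)\le W_0$.

Conversely, take an ordered map and $M>0$. At each node $\mathfrak n$, post the price
$$\min\big\{M,\ \inf\{w:\mathbf a(w)\succeq\mathfrak n\mathtt{10}^\infty\}\big\},$$
with $\inf\varnothing=\infty$. Let $v<M$ differ from all these countably many prices. At a node $\mathfrak n$ on the path of $\mathbf a(v)$, the valuation $v$ exceeds the price exactly when $\mathbf a(v)\succeq\mathfrak n\mathtt{10}^\infty$, that is, when $\mathbf a(v)$ accepts there. So the truthful buyer follows $\mathbf a(v)$, and each price he pays equals $\theta_t(v)$. Since $D$ is continuous, (16) and $M\to\infty$ give $\mathrm{OPT}_0(D)\ge W_0$. ∎
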